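\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Length-191 Snake and the Snakepit Density Limit via Cube Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A snake is an induced path in the hypercube $Q_n$. Orland et al.\ broke the record in dimension $9$ with a snake of length $191$, found and verified by computer. We give a short proof of this bound that can be checked by hand. Four small subsets of $Q_5$ and one involution produce two disjoint induced $96$-cycles in $Q_8$, and two local edits let them be joined into a length-$191$ snake. The same construction gives the record coil length of $192$. We also simplify the proof of their density limit for snakepits: a single cut of the cube suffices, and Huang's sensitivity theorem is not needed.
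\end{abstract}

\section{Introduction}
The vertices of $Q_n$ are the strings in $\{0,1\}^n$, and two of them are adjacent when their Hamming distance is one. The snake-in-the-box problem of \citet{kautz} is to determine $a(n)$, the largest number of edges in an induced path of $Q_n$. The first open case is $n=9$, and the main result of \citet{orland} is the following.

\begin{theorem}
\label{thm:snake}
There is a snake of length $191$ in $Q_9$. That is, $a(9)\geq191$.
\end{theorem}

Their proof is a list of $191$ coordinate flips, which a program expands into $192$ vertices and tests for chords. Their paper also proves one general proposition, which identifies the limiting edge density of \emph{snakepits}, or induced unions of paths. We reprove both statements by slicing the cube into parallel subcubes and recording where neighboring slices overlap.

Our contributions are:
\begin{itemize}
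\item \textbf{A proof of $a(9)\geq191$ without a computer.} All adjacency checks take place in $Q_5$. They amount to fourteen neighbor lists and a $4\times4$ table of intersections. The record length then appears as $96+1+94$: a snake in one half of $Q_9$, a crossing edge, and a $96$-cycle less one vertex in the other half.
\item \textbf{The length-$192$ coil.} The first of our two edits already gives the coil record in $Q_9$.
\item \textbf{An elementary proof of the density limit.} We prove the full proposition from one chain of inequalities, without Huang's theorem, the monotonicity step or the translated copy used in the original.
\end{itemize}
The bounds themselves are not new. The records of \citet{orland} in dimensions $10$--$13$ and their exact snakepit values are separate computations, which we do not reprove.

Sections~\ref{sec:construction} and~\ref{sec:modification} prove Theorem~\ref{thm:snake}, and Section~\ref{sec:snakepit} treats the density limit. No proof relies on a cited result.

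\section{Related Work}
The previous record $a(9)\geq190$ is due to \citet{wynn}, who joined two snakes of $Q_8$ by one edge and obtained coils by joining them at both ends. We use both joins. The same paper builds coils from permuted copies of a short segment. Coils of length $96$ in $Q_8$ were found by \citet{paterson} and shown to be optimal by \citet{ostergardcoil}. Placing compatible paths in parallel subcubes is the classical route to asymptotic lower bounds \citep{abbott,evdokimov}, and \citet{taylor} recently used it to reach density $17/48$. In the other direction, \citet{byrnes} bound the density of a single snake away from $1/2$.

Our ingredients owe much to \citet{orland}. We found the tiles of Section~\ref{sec:construction} by cutting their printed $Q_9$ snake into copies of $Q_5$ spanned by its five most-used coordinates, so their search discovered these tiles. What we add is the symmetry, the reassembly into two disjoint coils, and the resulting short verification. In Section~\ref{sec:snakepit}, the product construction is theirs. So is the cut along a least-used coordinate, which appears in their computation for $Q_7$; we observe that it also proves the limit.

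\section{Snakes and Snakepits}
We identify a set of vertices with the subgraph it induces, and write $e(F)$ for the number of edges of $F$.

\begin{definition}[Snakes, coils and snakepits]
A set $F\subseteq Q_n$ is a \emph{snake} if it induces a path and a \emph{coil} if it induces a cycle; in both cases its \emph{length} is $e(F)$. It is a \emph{snakepit} if each of its components is a path. Single-vertex paths and the empty snakepit are allowed.
\end{definition}

\begin{definition}[Layers]
For $F\subseteq Q_k\times Q_m$ and $u\in Q_k$, the \emph{layer} of $F$ over $u$ is $F_u=\{x\in Q_m:(u,x)\in F\}$.
\end{definition}

The edges of $F$ are the edges inside its layers together with the \emph{cross edges}: for adjacent $u,v\in Q_k$, there is one cross edge at each $x\in F_u\cap F_v$. In particular, put two snakes of $Q_8$ in the two layers of $Q_9=Q_1\times Q_8$. If they share exactly one vertex, an endpoint of both, the result is a snake. If they have the same two endpoints and share nothing else, the result is a coil.

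\section{The Record Snake: Construction}
\label{sec:construction}
\subsection{Tiles in $Q_5$}
For $x\in Q_5$, let $x'$ be obtained by reversing the string $x$ and flipping its middle bit. This map is an automorphism of $Q_5$ with $x''=x$. We apply it to sets elementwise, and to $Q_3\times Q_5$ by $(u,x)'=(u,x')$. Figure~\ref{fig:q5} names the $32$ vertices of $Q_5$ as $0,\ldots,15$ and $0',\ldots,15'$. These names are labels, not binary values.

\begin{figure}[ht]
\[
\begin{array}{c|cccc}
x_3=0&00&01&11&10\\\hline
00&1&13'&3&2\\
01&5'&14'&7'&6'\\
11&4'&8&9&10\\
10&0&12'&11'&15
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
x_3=1&00&01&11&10\\\hline
00&1'&5&4&0'\\
01&13&14&8'&12\\
11&3'&7&9'&11\\
10&2'&6&10'&15'
\end{array}
\]
\caption{A Karnaugh map of $Q_5$. The string $x_1x_2x_3x_4x_5$ lies in row $x_1x_2$ and column $x_5x_4$. Its neighbors are the four adjacent cells, with wraparound, and the same cell of the other grid. Priming transposes the position and switches grids.}
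\label{fig:q5}
\end{figure}

The coils are built from four \emph{tiles},
\begin{align*}
P&=(0,1,\ldots,13), & S&=(12',8,7,14,5,4,3,2,6',10,11,15'),\\
R&=(0,\ldots,5,14,7,\ldots,12), & T&=(15,10,9,8,7,14,5,13')\sqcup(0'),
\end{align*}
and the edits of Section~\ref{sec:modification} use two variants,
\begin{align*}
\widetilde S&=(12',8,9,10,11,15')\sqcup(1,2,3,4,5,14,13),\\
\widetilde T&=(15,10,9,8,7,14,13)\sqcup(13')\sqcup(0').
\end{align*}

\begin{lemma}
\label{lem:tiles}
Each of these six sets is a snakepit whose components are the displayed paths.
\end{lemma}
\begin{proof}
Figure~\ref{fig:q5} gives the following neighbor lists.
\[
\begin{array}{r|l}
0&1,\ 15,\ 2',\ 4',\ 12'\\
2&1,\ 3,\ 15,\ 0',\ 6'\\
4&3,\ 5,\ 0',\ 8',\ 10'\\
6&5,\ 7,\ 2',\ 10',\ 12'\\
8&7,\ 9,\ 4',\ 12',\ 14'\\
10&9,\ 11,\ 15,\ 4',\ 6'\\
12&11,\ 13,\ 0',\ 6',\ 8'
\end{array}
\qquad\qquad
\begin{array}{r|l}
14&5,\ 7,\ 13,\ 8',\ 14'\\
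15&0,\ 2,\ 10,\ 11',\ 15'\\
0'&2,\ 4,\ 12,\ 1',\ 15'\\
6'&2,\ 10,\ 12,\ 5',\ 7'\\
12'&0,\ 6,\ 8,\ 11',\ 13'\\
13'&1,\ 3,\ 5,\ 12',\ 14'\\
15'&11,\ 15,\ 0',\ 2',\ 10'
\end{array}
\]
The left lists show that $P$ is a path with no chord at an even label. Since $Q_5$ is bipartite, it has no chord at all. Thus two labels among $0,\ldots,13$ are adjacent exactly when they are consecutive, and this agrees with all six displays. Every other vertex of the six sets has its list on the right. In each set containing that vertex, the list meets the set in exactly the displayed neighbors.
\end{proof}

\subsection{Two disjoint coils in $Q_8$}
Define $C\subseteq Q_3\times Q_5=Q_8$ by its layers:
\[
\begin{array}{c|cccc|cccc}
u&110&101&000&011&111&010&001&100\\\hline
C_u&P&R&S&T&P'&R'&S'&T'
\end{array}
\]

\begin{lemma}
\label{lem:coils}
The sets $C$ and $C'$ are disjoint coils of length $96$.
\end{lemma}
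\begin{proof}
We compute $X\cap Y'$ for $X,Y\in\{P,R,S,T\}$. A primed label $i'$ belongs to it when $i'\in X$ and $i\in Y$. The only primed labels in the four tiles are $6',12',15'\in S$ and $0',13'\in T$. Among the four tiles, $6$ and $13$ lie only in $P$, while $0$ and $12$ lie only in $P$ and $R$, and $15$ lies only in $T$. This gives the primed entries below, and the identity $(X\cap Y')'=Y\cap X'$ gives the unprimed ones.
\[
\begin{array}{c|cccc}
\cap&P'&R'&S'&T'\\\hline
P&\varnothing&\varnothing&[6,12]&0,13\\
R&\varnothing&[\varnothing]&12&0\\
S&[6',12']&12'&\varnothing&15'\\
T&0',13'&0'&15&[\varnothing]
\end{array}
\]
The diagonal is empty, so $C\cap C'=\varnothing$.

The rows lie over the even-parity vertices of $Q_3$ and the columns over the odd-parity ones. Two vertices of opposite parity in $Q_3$ are adjacent unless they are antipodal, and the four antipodal pairs are bracketed. Hence the ten unbracketed labels are exactly the cross edges of $C$. Write $T_1$ for the long component of $T$. The cross edges join the ten paths in the layers end to end:
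\begin{align*}
T_1'&\xrightarrow{\,13\,}P\xrightarrow{\,0\,}(0)\xrightarrow{\,0\,}R\xrightarrow{\,12\,}S'\xrightarrow{\,15\,}T_1,\\
T_1&\xrightarrow{\,13'\,}P'\xrightarrow{\,0'\,}(0')\xrightarrow{\,0'\,}R'\xrightarrow{\,12'\,}S\xrightarrow{\,15'\,}T_1'.
\end{align*}
So $C$ is a coil with $2(14+13+12+9)=96$ vertices, and so is its image $C'$.
\end{proof}

\section{The Record Snake: Modification}
\label{sec:modification}
Let $z=(100,13')$. Then $z\in C'$ and $z'=(100,13)\in C$. We edit two layers of $C$ to obtain a snake with $97$ vertices that meets $C'$ only at its endpoint $z$.

\begin{proof}[Proof of Theorem~\ref{thm:snake}]
\emph{Step 1: open the coil.} Over $100$, replace $T'$ by $\widetilde T'$; that is, delete $5'$ and add $13'$. The deletion turns $C$ into a snake with endpoints $z'$ and $(100,14')$. By Lemma~\ref{lem:tiles}, the only neighbor of the new vertex $z$ in its layer is $(100,14')$. It has no cross edge, because the adjacent layers $P,R,S$ omit $13'$. We obtain a snake $V\subseteq C\cup\{z\}$ with $96$ vertices and endpoints $z$ and $z'$.

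\emph{Step 2: gain a vertex.} Over $000$, replace $S$ by $\widetilde S$. The labels in $\widetilde S\setminus S$ are $1$, $9$ and $13$. The adjacent layers are $R'$, $S'$ and $\widetilde T'$, and their only unprimed labels are $6,12,15\in S'$ and $0,13\in\widetilde T'$. So $\widetilde S$ keeps the two cross edges of $S$, at $12'$ and $15'$, and gains exactly one more, from $(000,13)$ to $z'$. Therefore $(12',8,9,10,11,15')$ takes the place of the segment $S$ of $V$, and $(1,2,3,4,5,14,13)$ extends the snake beyond $z'$. The result is a snake $W$ with $96-12+6+7=97$ vertices, which still ends at $z$.

\emph{Step 3: cross to the second coil.} The vertices of $W$ outside $C$ are $z$ and the labels $1,9,13$ over $000$. The layer of $C'$ over $000$ is $S'$, which omits these three labels. Hence $W\cap C'=\{z\}$ by Lemma~\ref{lem:coils}. Delete from the coil $C'$ one of the two neighbors of $z$, leaving a snake with $95$ vertices that ends at $z$. Placing it and $W$ in the two layers of $Q_9$ gives a snake with $97+95=192$ vertices, and so with $191$ edges.
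\end{proof}

Step 2 can also be viewed as two endpoint pivots, in the sense of \citet[Appendix~A]{taylor}, followed by one extension.

\paragraph{Coils.}
The snakes $V\subseteq C\cup\{z\}$ and $V'\subseteq C'\cup\{z'\}$ both have endpoints $z$ and $z'$, and by Lemma~\ref{lem:coils} they share no other vertex. In the two layers of $Q_9$ they form a coil of length $192$, matching the record of \citet{orland}.

\section{Snakepit-in-the-Box}
\label{sec:snakepit}
Write $\Lambda(n)$ for the largest number of edges in a snakepit of $Q_n$, and $D(m)$ for the largest total number of edges in two snakepits of $Q_m$ with no common vertex. The following is Proposition~1 of \citet{orland}.

\begin{proposition}
The limit $\rho=\lim_{n\to\infty}\Lambda(n)/2^n$ exists, and
\[
\rho=\sup_m\frac{D(m)}{2^{m+1}},\qquad \frac{13}{32}\leq\rho\leq\frac12.
\]
\end{proposition}
\begin{proof}
Let $s$ be the supremum. Two disjoint forests in $Q_m$ have at most $2^m$ vertices in total, hence at most $2^m$ edges, so $s\leq1/2$. The disjoint length-$13$ snakes $P$ and $P'$ give $s\geq26/64$.

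Let $n>\max\{m,2\}$, and let $A,B$ attain $D(m)$. Use $A$ as the layer over the even-parity vertices of $Q_{n-m}$ and $B$ over the others. There are no cross edges, so this is a snakepit, and $\Lambda(n)\geq2^{n-m-1}D(m)$.

Conversely, cut an optimal snakepit of $Q_n$ into two layers along a coordinate used by $t\leq\Lambda(n)/n$ of its edges. The layers contain $\Lambda(n)-t$ edges and share $t$ vertices. A shared vertex already has a cross edge, so it has degree at most one in each layer. Deleting the shared vertices from one layer therefore makes the layers disjoint and costs at most $t$ more edges. Hence $D(n-1)\geq(1-2/n)\Lambda(n)$, and
\[
\frac{D(m)}{2^{m+1}}\leq\frac{\Lambda(n)}{2^n}\leq\frac{n}{n-2}\cdot\frac{D(n-1)}{2^n}\leq\frac{n}{n-2}\,s.
\]
Letting $n\to\infty$ and then taking the supremum over $m$ shows that the lower and upper limits of $\Lambda(n)/2^n$ both equal $s$.
\end{proof}

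\section{Conclusion}
Both records in $Q_9$ are local edits of one pair of disjoint $96$-coils in $Q_8$. Those coils are assembled from variations on the pair $P,P'$ that also gives the density bound $13/32$. We do not know a comparable description of the records in dimensions $10$--$13$, and our arguments do not decide whether $a(9)=191$ or whether $\rho=13/32$.

\section*{Reproducibility Statement}
No program was run for this paper. Every finite claim in the proofs can be checked from Figure~\ref{fig:q5} and the six displayed sets. Appendix~\ref{app:data} writes out the snake for readers who also want a mechanical check.

\appendix
\section{The Record Snake}
\label{app:data}
This appendix is not needed for the proofs. Number the bits $x_5,x_4,x_3,x_2,x_1$ of $Q_5$ as $0,\ldots,4$, the bits of $Q_3$ from left to right as $5,6,7$, and the remaining coordinate as $8$. In Step 3, delete $(100,5)$ from $C'$. The resulting snake starts at the origin and flips the following coordinates; the three blocks have $96$, $1$ and $94$ entries.
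\begin{quote}\footnotesize\ttfamily\raggedright
0 1 2 0 3 1 5 6 0 4 2 1 0 2 3 4 0 2 1 0 4 6 7 4 0 1 2 0 3 4 2 0 1 2 4 5 1 2 0 1 4 2 3 1 0 2 1 6 3 1 0 2 4 3 2 5 4 0 2 3 4 2 1 0 4 2 3 4 0 5 7 0 4 3 2 4 1 0 2 4 3 2 0 6 3 0 1 2 3 5 1 3 4 2 0 3

\smallskip
8

\smallskip
6 4 0 2 3 4 2 1 0 4 2 3 4 0 6 7 0 4 3 2 4 1 0 2 4 3 2 0 5 3 2 4 3 0 2 1 3 4 2 3 6 1 3 4 2 0 1 2 5 0 4 2 1 0 2 3 4 0 2 1 0 4 5 7 4 0 1 2 0 3 4 2 0 1 2 4 6 1 2 0 1 4 2 3 1 0 2 1 5 3 1 0 2 4
\end{quote}
This snake uses one coordinate exactly once, so it is inequivalent to the one printed by \citet{orland}, which uses every coordinate at least twice. We do not claim that it lies outside their bank of $131$ classes.

\end{document}
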